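# Throughput Limits of Distributed Economic Dispatch over Time-Varying Directed Networks with Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*—The economic dispatch problem (EDP) must be solved again whenever loads change, and the communication network limits how often this can be done. This paper studies that limit under adversarial switching. Each of $N\ge16$ agents has an identifier, broadcasts $B$ bits per step, and measures loads with $b\ge\log N$ bits. The topology may change every $\theta$ steps, any $T$ consecutive topologies are jointly strongly connected, and delays are at most $\bar\tau$. A sender learns its receivers $\nu$ steps after each change. Suppose that these parameters are known, that $\theta B\ge c_0N^3$ for an absolute constant $c_0$, and that $\min\{\nu,\theta\}\le\sqrt N(\bar\tau+1)$. Then the best worst-case long-run number of dispatch problems solved per step is**
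$$\Theta\!\left(\frac{B}{bT}\left[\max\Big\{0,1-\frac\nu\theta\Big\}+\frac1{\log N}\right]\right).$$
**The converse covers nonlinear and randomized algorithms. The matching algorithms are deterministic, use unrestricted local computation, and have a start-up time exponential in a polynomial of $N$. The total demands can also be computed with polynomial start-up time if the bracket is replaced by $1/\log^2N$.**

***Index Terms*—Distributed algorithm, economic dispatch, fundamental limits, network coding, time-varying delays, time-varying networks.**

## I. INTRODUCTION

Economic dispatch divides the total demand among generators at least cost. One of the main arguments for solving it in a distributed way is that a control center needs too much communication. A link into the center may have to carry the data of all $N$ buses. Agents that add their data along a fixed spanning tree instead send a constant number of values each.

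That argument assumes a known network. Yang *et al.* [1] considered directed networks with unexpected link losses and bounded delays, and proposed a dispatch algorithm based on gradient push-sum [2]. They identified the network-wide power mismatch as the main obstacle to distributing the classical price iteration. They left open how the speed of their method depends on switching and delays [1, Remark 6], and how to handle dropped packets. Other methods converge geometrically on time-varying networks [3], [4], at rates governed by how quickly the network mixes. These results describe particular iterations, and do not say how much of the slowdown is unavoidable.

Bandwidth has been studied in two other lines of work. Computation rates for sums on fixed networks are treated in [5]–[7]. For adversarial dynamic networks [8], network coding delivers $k$ sufficiently long packets to everyone in $O(N+k)$ rounds [9], [10]. This computes exact sums by sending every input to every agent, at a cost of order $N$ transmissions per agent per sum. To the author's knowledge, no better amortized bound has been published for arbitrary directed switching. It has thus been unclear whether distributed dispatch keeps any bandwidth advantage on the networks of [1].

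This paper shows that it does, provided that each topology lasts long enough to carry order $N^3$ bits. The contributions are as follows.

1) We give a deterministic algorithm that computes sums with $O(\log N)$ amortized transmissions per agent on every jointly strongly connected switching sequence, for fixed $T$. It needs no out-degrees and no link statistics. The delay bound affects only the start-up time. A simpler version uses $O(\log^2N)$ transmissions and has polynomial start-up time.
2) We prove that $\Omega(\log N)$ transmissions are necessary when delays hide the current topology from the senders. This holds even if every topology is a directed ring, so that all out-degrees are known.
3) We show that the logarithm disappears when senders learn their receivers in time. Under the conditions in the abstract, the bounds match and give the explicit dependence of the optimal throughput on switching and delays.

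The results concern the best possible algorithm, not the rate of push-sum itself. Unlike [1], we assume identifiers and known network parameters.

Section II fixes notation. Section III formulates the problem and reduces it to summation. Section IV contains the algorithms and the converse. Section V evaluates the bounds in three cases, and Section VI concludes.

## II. PRELIMINARIES AND NOTATIONS

The agents form the set $\mathcal V=\{1,\dots,N\}$, and agent 1 is called the *root*. An edge $(i,j)$ means that $j$ hears $i$. Every strongly connected digraph contains a spanning *in-tree*, directed toward the root, and a spanning *out-tree*, directed away from it. We fix one of each for every such digraph.

For weights $\sigma_i$ and $c(i,j)$ and a set $X\subseteq\mathcal V$, write
$$\sigma(X)=\sum_{i\in X}\sigma_i,\qquad c(X)=\sum_{i\in X,\ j\notin X}c(i,j).$$

*Notations:* The symbol $\log$ has base 2. Entropy $\mathsf H$ and mutual information $\mathsf I$ are in bits, and the divergence $\mathrm{KL}$ is in nats. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute unless stated otherwise. Besides the chain rule and Fano's inequality [11], we use two standard facts. Probability vectors satisfy
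$$\sum_j\big(\sqrt{p_j'}-\sqrt{p_j}\big)^2\le \mathrm{KL}(p'\|p).\tag{1}$$
If $M$ and $M'$ are independent given $O$, then
$$\mathsf I(S;M,M'\mid O)\ge \mathsf I(S;M\mid O)+\mathsf I(S;M'\mid O).\tag{2}$$

## III. PROBLEM FORMULATION AND REDUCTION TO SUMMATION

### A. Formulation of the Repeated EDP

Agent $i$ knows its cost $C_i$, its output limits, and its loads $D_i(k)\in\{0,\dots,2^b-1\}$ for periods $k=1,\dots,K$. Let $D(k)=\sum_iD_i(k)$. The dispatch $x^*(k)$ solves
$$\min\sum_{i=1}^NC_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^Nx_i=D(k),\quad x_i\in[x_i^{\min},x_i^{\max}].\tag{3}$$
Agent $i$ must output every $x_i^*(k)$ within a fixed tolerance $\epsilon\in(0,1/2)$.

*Assumption 1:* Each $C_i$ is strictly convex and continuously differentiable, $0\le x_i^{\min}\le x_i^{\max}\le N2^b$, and (3) is feasible in every period.

At each step $t$, every agent broadcasts one packet of $B$ bits to its out-neighbors in a digraph $\mathcal G(t)$. Time is divided into *slots* of $\theta$ steps.

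*Assumption 2:* The digraph is constant in each slot, and its union over any $T$ consecutive slots is strongly connected.

*Assumption 3:* A packet sent on $(i,j)$ at step $t$ is available to $j$ at step $t+1+\tau_{ij}(t)$, where $0\le\tau_{ij}(t)\le\bar\tau$. It is labeled with its sender and sending time. Each agent is notified of its out-neighbors in a slot $\nu$ steps after that slot begins, where $\nu\in\{0,1,\dots,\infty\}$.

With $\theta=1$, these are the connectivity and delay conditions of [1], and a dropped packet is simply a missing edge. The value $\nu=\infty$ means that there are no notifications. The fraction of a slot that follows its notification is
$$\eta=\max\{0,\,1-\nu/\theta\}.$$

The algorithms need one more condition, which the converse does not use.

*Assumption 4:* $b\ge\log N$ and $\theta B\ge c_0N^3$, where $c_0$ is a sufficiently large absolute constant.

Agents know their indices and all scalar parameters above. Local memory and computation are unrestricted. An algorithm has *throughput* $R$ if, for all costs and limits, there is a constant $t_0$ such that it finishes within $K/R+t_0$ steps for every $K$, all feasible loads, and all admissible graphs and delays. Let $R^*$ be the supremum of the throughputs of deterministic algorithms.

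### B. Reduction to Summation

In the task $\mathrm{Sum}(K,b)$, each agent holds $K$ integers of $b$ bits, and all agents must learn the $K$ totals.

*Lemma 1:* Under Assumption 1, the repeated EDP reduces to $\mathrm{Sum}(K,b)$ and further summation tasks whose number and sizes are bounded independently of $K$ and the loads.

*Proof:* Let $x_i(\lambda)$ minimize $C_i(x)-\lambda x$ within the limits of agent $i$. This function is continuous and nondecreasing, and $x_i^*(k)=x_i(\lambda^*(k))$ for a common price $\lambda^*(k)$. By monotonicity,
$$\sum_i|x_i(\lambda)-x_i^*(k)|=\Big|\sum_ix_i(\lambda)-D(k)\Big|.\tag{4}$$

The agents first compute all $D(k)$. For $j=1,2,\dots$, they then sum tables of $x_i(\lambda)$ on the grid $2^{-j}\mathbb Z\cap[-j,j]$, with entries rounded to multiples of $\epsilon/(4N)$. They stop when every $D(k)$ is within $\epsilon/2$ of an entry of the summed table. By (4), the corresponding prices give the required accuracy. Continuity guarantees termination for each feasible total demand, and there are at most $N2^b$ such totals. ■

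### C. Reduction to Rounds

Let $\mathbb F$ be a prime field of size $q$ with $N^2<q<2N^2$, and put
$$w=\Big\lfloor\frac{\theta B}{8\log N}\Big\rfloor,\qquad w'=\Big\lfloor\frac{\eta\theta B}{8\log N}\Big\rfloor.$$
In the *round model*, each round has an arbitrary strongly connected digraph and no delay. The digraph becomes known to everyone after the round ends. In each round, an agent makes one of two kinds of transmission.

- In a *blind* transmission, all its out-neighbors receive the same $w$ field symbols.
- In an *addressed* transmission, it ranks the other agents and prepares $w'$ symbols for each. Its highest-ranked out-neighbor receives the symbols prepared for it.

*Lemma 2:* Suppose that, for every $n$, all agents can learn $n$ sums over $\mathbb F$ in $\alpha n/w+\beta$ rounds, where $\alpha\le w$ and $\beta\ge1$. Under Assumptions 2–4, $\mathrm{Sum}(K,b)$ then takes
$$O\big(\alpha KbT/B+\beta N(T\theta+\bar\tau)\big)\ \text{steps}.$$

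*Proof:* Write the integers in base $N$. A sum of $N$ digits is less than $q$, so $n\le2Kb/\log N$ field sums suffice. A symbol occupies at most $4\log N$ bits.

Group the slots into *frames* of $T$ slots. The digraph of a frame is the union of those of its slots. For a blind transmission, an agent repeats its symbols in the second half of each slot's bits. For an addressed transmission, it sends at the end of each slot the symbols for its best out-neighbor in that slot. These occupy at most $\eta\theta B/2$ bits, so they can be sent after the notification. The best out-neighbor of the frame is best in every slot in which it appears, and therefore receives the right symbols.

Let $a=1+\lceil\bar\tau/(T\theta)\rceil$. The frames in one residue class modulo $a$ form a sequence in which every packet arrives before the next frame begins. In each such sequence, an agent uses the first $N^3$ bits of every slot to list the edges it knows of the preceding $N-1$ frames. Each edge is initially known to its receiver. By strong connectivity, at least one more agent learns it in each frame, until all know it.

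Consequently, every $N$th frame of such a sequence realizes the round model. This gives $Na$ copies of the model, each completing one round every $NaT\theta$ steps. Dividing the sums equally among the copies proves the bound. ■

## IV. MAIN RESULTS

This section proves the following theorem.

*Theorem 1:* Under Assumptions 1–4, if $N\ge16$ and $\min\{\nu,\theta\}\le\sqrt N(\bar\tau+1)$, then
$$R^*=\Theta\!\left(\frac{B}{bT}\Big(\eta+\frac1{\log N}\Big)\right).\tag{5}$$

Sections IV-A and IV-B achieve the term $1/\log N$ with blind transmissions. Section IV-C achieves the term $\eta$. Section IV-D proves the converse and combines the bounds.

### A. Coded Gathering Algorithm

An aggregation point chosen in advance can be placed behind a bottleneck by the adversary. The algorithm therefore spreads linear combinations first, and chooses the aggregation points after the topologies are known.

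A *coded block* lasts $H$ rounds and uses $\ell$ symbols per transmission. Agent $i$ starts with $\mathbf z_i\in\mathbb F^{\sigma_i}$, where $\sigma_i\le m$. Its *memory* consists of $\mathbf z_i$, padded with zeros to length $m$, and $\ell$ initially zero entries for each round and sender.

In round $t$, the agent broadcasts a fixed matrix $\mathbf A_{i,t}$ times its memory. Once the digraph is known, it stores only the packets that arrived on the tree $\mathcal T_t$. This is the in-tree in a *gathering* block and the out-tree in a *spreading* block.

For $Y\subseteq\mathcal V$, let $e(Y)$ be the dimension of the kernel of the linear map from $\mathbf z=(\mathbf z_i)$ to the final memories of $Y$. A *chain avoiding $Y$* is a sequence
$$\emptyset\ne X_0\subseteq X_1\subseteq\dots\subseteq X_H\subseteq\mathcal V\setminus Y$$
with $\sigma_i>0$ for all $i\in X_0$. Its *cost* is
$$\kappa=\sum_{t=1}^H\#\{i\in X_{t-1}: i\text{ has an out-neighbor in }\mathcal T_t\text{ outside }X_t\}.$$
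Let $\delta(Y)$ be the maximum of $\sigma(X_0)-\ell\kappa$ over these chains, or $-\infty$ if there is none.

The next lemma adapts the analysis of random linear coding in [9] and the derandomization in [10].

*Lemma 3:* If $m\ge4NH$, there are matrices $\mathbf A_{i,t}$ such that, for all tree sequences, all $\sigma$ and all $Y$,
$$e(Y)\le\max\{0,\delta(Y)+m\}.\tag{6}$$

*Proof:* Choose the matrices independently and uniformly. Fix the trees, $\sigma$, $Y$ and $\mathbf z\ne\mathbf 0$. Let $X_t$ be the set of agents with nonzero memory after round $t$. If $\mathbf z$ is in the kernel, these sets form a chain avoiding $Y$.

Given the earlier rounds, agents with nonzero memory send independent uniform vectors in $\mathbb F^\ell$. A specified chain requires $\kappa$ of these vectors to vanish, so it occurs with probability at most $q^{-\ell\kappa}$. There are at most $(H+2)^N$ chains, and at most $q^{\sigma(X_0)}$ vectors $\mathbf z$ give a specified $X_0$. The expected number of nonzero kernel vectors is therefore at most $(H+2)^Nq^{\delta(Y)}$.

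There are at most $Q=N^{NH}(m+1)^N2^N$ choices of trees, $\sigma$ and $Y$. Since $q>N^2$ and $m\ge4NH$, we have $q^m\ge2Q(H+2)^N$. Markov's inequality and a union bound give matrices for which $q^{e(Y)}-1<q^{\delta(Y)+m}$ whenever a chain exists. If none exists, the kernel is trivial. This proves (6). ■

A chain changes in fewer than $N$ rounds. Every other round contributes at least one to $\kappa$ in two cases: a gathering block with $1\in Y$, and a spreading block in which only the root has input. In both cases,
$$\ell(H-N)\ge\sigma(\mathcal V)+m\quad\Longrightarrow\quad e(Y)=0.\tag{7}$$

The algorithm treats a *batch* of $m$ sums. It maintains the following invariant. The desired vector in $\mathbb F^m$ equals an accumulator held by the root plus a commonly known linear function of the vectors $\mathbf z_i$, $i\ne1$. During gathering we set $\sigma_1=0$ and call $d=\sigma(\mathcal V)$ the *backlog*. Initially $d=(N-1)m$.

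After a gathering block, the agents can *compress* to any set $Y\ni1$, as follows. The memories of $Y$, together with $e(Y)$ suitable coordinates of $\mathbf z$ held outside $Y$, determine $\mathbf z$ linearly. The unknown part of the desired vector is thus a linear function of these coordinates plus one vector in $\mathbb F^m$ for each agent of $Y$, which that agent computes from its own memory.

The root adds its vector to the accumulator. The other agents of $Y$ keep their vectors, and agents outside $Y$ keep only the selected coordinates. The invariant and the bounds $\sigma_i\le m$ are preserved, and the new backlog is
$$d^+=e(Y)+m(|Y|-1).\tag{8}$$
All coefficients depend only on the known matrices and past digraphs, so compression needs no communication.

**Algorithm 1** Coded gathering of one batch

1. While $d\ge16m$, run a gathering block and compress to a set $Y\ni1$ minimizing (8), with a fixed rule for ties.
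2. Run one more gathering block. The root computes the sums.
3. Run a spreading block with these sums as the root's input.

Step 1 never increases $d$, because $Y=\{1\}$ is allowed. By (7), Steps 2 and 3 succeed whenever $\ell(H-N)\ge17m$.

### B. Robustness to Arbitrary Switching

It remains to show that few agents can jointly absorb much of the backlog. The following lemma is the central step.

*Lemma 4:* Let $\sigma$ be nonnegative rational node weights. Let $c_1,\dots,c_\Lambda$ be nonnegative rational capacities with $c_t(X)\ge h>0$ for every nonempty $X\not\ni1$. Define
$$f(Y)=\min_{X_1\subseteq\dots\subseteq X_\Lambda\subseteq\mathcal V\setminus Y}\Big\{\sigma(\mathcal V\setminus X_1)+\sum_{t=1}^\Lambda c_t(X_t)\Big\},\qquad g=\frac h2\Big\lceil\frac{\Lambda}{1+\log N}\Big\rceil,$$
where empty sets are allowed. Then some $Y\ni1$ satisfies $f(Y)\ge\sigma(\mathcal V)/2$ and $g(|Y|-1)\le f(Y)$.

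*Proof:* It suffices to show that, whenever $1\in Y$ and $F:=f(Y)<\sigma(\mathcal V)/2$, adding some agent to $Y$ increases $f$ by at least $g$. We can then start from $\{1\}$ and add agents one at a time.

*Step 1: Flows.* Form a network with a source $s$ and nodes $(i,t)$ in $\Lambda$ layers. It has three kinds of arcs:

- source arcs $s\to(i,1)$ of capacity $\sigma_i$;
- layer arcs $(i,t)\to(j,t)$ of capacity $c_t(i,j)$;
- memory arcs $(i,t)\to(i,t+1)$ of infinite capacity.

By the max-flow min-cut theorem, $f(Y)$ is the maximum flow to $Y\times\{\Lambda\}$. Scale all weights to integers, and split the finite arcs into unit arcs. Fix a maximum flow consisting of $F$ paths. Its residual network contains the unused unit arcs, the memory arcs, and one reversed unit arc for each use of an arc by a path.

Let $U$ be the set of nodes other than $s$ that are reachable from $s$ in the residual network. It meets every layer, because some source arc is unused. It contains no node $(1,t)$, because the flow is maximum. A flow path that leaves $U\cup\{s\}$ never returns, since the reverse of its returning arc would be a residual arc leaving that set.

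*Step 2: Covers.* For $(v,\Lambda)\in U$, let $\gamma_v$ be the maximum residual flow from $s$ to $(v,\Lambda)$. Then $f(Y\cup\{v\})\ge F+\gamma_v$. A minimum cut gives a set $Z_v\subseteq U$ that contains $(v,\Lambda)$ and is entered by exactly $\gamma_v$ residual arcs from the rest of $U\cup\{s\}$.

None of these arcs is a forward memory arc. Hence $(i,t)\in U$ and $(i,t+1)\in Z_v$ imply $(i,t)\in Z_v$. A family of sets $Z_v$ that covers one layer of $U$ therefore covers all earlier layers.

Let $\rho_t\in\{1,\dots,N\}$ be the smallest size of such a cover of layer $t$. At least $\lceil\Lambda/(1+\log N)\rceil$ of the numbers $\rho_t$ lie in one interval $[2^a,2^{a+1})$. If $t^*$ is the last of those layers, then
$$h\sum_{t\le t^*}\rho_t\ge g\rho_{t^*}.\tag{9}$$
Choose a smallest cover $\mathcal C_{t^*}$ of layer $t^*$. For $t=t^*-1,\dots,1$, choose an inclusion-minimal cover $\mathcal C_t\subseteq\mathcal C_{t+1}$ of layer $t$.

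Each member of $\mathcal C_t$ has a nonempty *private part*, consisting of its layer-$t$ nodes that lie in no other member. *Mark* all layer-$t$ arcs that leave a private part, for every $t\le t^*$. Private parts are disjoint and avoid the root. By (9), at least $g\rho_{t^*}$ arcs are marked.

*Step 3: Counting.* We exhibit three disjoint classes of residual arcs. Each of these arcs enters a member of $\mathcal C_{t^*}$ from within $U\cup\{s\}$.

(a) There are $\sigma(\mathcal V)-F\ge F$ unused source arcs. Their heads lie in the first layer of $U$, which is covered.

(b) Every unused marked arc qualifies. Its tail is private to one member of $\mathcal C_t$. Its head is in $U$ but outside that private part, so it lies in another member.

(c) Let $a$ and $a'$ be consecutive marked arcs on a flow path, in layers $t\le t'$. The path stays in $U$ until the tail of $a'$. The tail of $a$ lies in some $Z\in\mathcal C_t$, and its head lies in a different $Z'\in\mathcal C_t$. Both sets belong to $\mathcal C_{t'}$, and the tail of $a'$ lies in only one member of $\mathcal C_{t'}$. The path therefore leaves $Z$ or $Z'$ between the tails of $a$ and $a'$. The reverse of the leaving arc qualifies. Different pairs $(a,a')$ give different reversed arcs.

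Class (c) contains one arc for every used marked arc, except the last on each of the $F$ paths. Class (a) makes up for these exceptions. Thus
$$\sum_{Z_v\in\mathcal C_{t^*}}\gamma_v\ \ge\ \#\{\text{marked arcs}\}\ \ge\ g\rho_{t^*}.$$
The sum has $\rho_{t^*}$ terms, so some $\gamma_v$ is at least $g$. ■

*Remark 1:* With the arcs reversed, choosing $Y$ is a form of simultaneous source location, which is studied algorithmically in [12]. Lemma 4 instead bounds the number of locations using connectivity alone.

We use Lemma 4 through one calculation. Suppose that $d\ge16m$ and that some $Y\ni1$ and $f\in[d/2,d]$ satisfy
$$4m(|Y|-1)\le f,\qquad \delta(Y)\le d-f+m.\tag{10}$$
Then (6) and (8) give
$$d^+\le d-\tfrac34f+2m\le\tfrac34d.\tag{11}$$
A batch therefore ends within $P=\lceil\log_{4/3}N\rceil+2$ blocks, not counting blocks of Step 1 in which (10) cannot be met.

*Theorem 2:* Under Assumptions 2–4 and for every $\nu$, $\mathrm{Sum}(K,b)$ can be solved deterministically in
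$$O\big(KbT\log^2N/B+(T\theta+\bar\tau)N^3\log^2N\big)\ \text{steps}.$$

*Proof:* Run Algorithm 1 with $\ell=w$, $m=wN^2$ and $H=18\lceil1+\log N\rceil N^2$. Then $\ell(H-N)\ge17m$, and Assumption 4 gives $m\ge4NH$.

For a gathering block, apply Lemma 4 with $\Lambda=H$, where $c_t$ equals $\ell$ on the edges of $\mathcal T_t$ and zero elsewhere. Here $h=\ell$, so $g\ge4m$. Let $Y$ be the resulting set.

A chain avoiding $Y$ changes in fewer than $N$ rounds, and a tree has fewer than $N$ edges. Hence
$$\ell\kappa\ge\sum_{t=1}^Hc_t(X_{t-1})-\ell N^2\ge f(Y)-\sigma(\mathcal V\setminus X_0)-m.$$
This proves (10) with $f=f(Y)$. Thus $n$ sums take at most
$$\lceil n/m\rceil PH=O\big((n/w+N^2)\log^2N\big)$$
rounds. Lemma 2 completes the proof. ■

The second logarithm comes from the layers in Lemma 4. It is absent if link frequencies are nearly constant throughout a block, since one layer then suffices. An adversary can prevent this at one time scale, but not at most of many scales. A related principle is used for prediction in [13].

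*Theorem 3:* Under Assumptions 2–4 and for every $\nu$, $\mathrm{Sum}(K,b)$ can be solved deterministically in
$$O(KbT\log N/B)+(T\theta+\bar\tau)\,2^{O(N\log^2N)}\ \text{steps}.$$

*Proof:* Put $J=\lceil4N\ln N\rceil$, $\ell=\lfloor w/J\rfloor$ and $H_j=128(4N)^j$ for $0\le j\le J$. Divide each transmission into $J$ *lanes* of $\ell$ symbols. Lane $j\in\{1,\dots,J\}$ runs Algorithm 1 with block length $H_j$ and batch size $m_j=\ell H_j/128$. Whenever it finishes a batch, it takes the next unassigned sums, padding with zeros if necessary.

Assumption 4 gives $\ell\ge512N$, so Lemma 3 applies. Also $\ell(H_j-N)\ge17m_j$.

*Step 1: Many blocks are regular.* For an interval $I$ of rounds, let $p_I(i,i')$ be the fraction of its in-trees that contain $(i,i')$. For $i\ne1$, the row $p_I(i,\cdot)$ is a probability vector. Let $\Phi(I)\in[0,N\ln N]$ be the sum of the entropies of these rows, in nats.

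A block $I$ of length $H_j$ consists of $4N$ subintervals $I'$ of length $H_{j-1}$. Put
$$\Delta(I')=\sum_{i\ne1}\mathrm{KL}\big(p_{I'}(i,\cdot)\,\|\,p_I(i,\cdot)\big).$$
Since $p_I$ is the mean of the $p_{I'}$, the mean of $\Delta(I')$ equals $\Phi(I)$ minus the mean of $\Phi(I')$. Call $I$ *regular* if the mean of $\Delta(I')$ is at most $1/2$.

Consider the first $r$ rounds, where $H_J$ divides $r$. Let $\bar\Phi_j$ be the mean of $\Phi$ over their consecutive intervals of length $H_j$. By Markov's inequality, the fraction of irregular blocks in lane $j$ is at most $2(\bar\Phi_j-\bar\Phi_{j-1})$. These bounds sum to at most $2N\ln N\le J/2$. The fractions $a_j$ of regular blocks therefore satisfy
$$\sum_{j=1}^Ja_j\ge J/2.\tag{12}$$

*Step 2: Regular blocks make progress.* Let $I$ be a regular gathering block of length $H$, with batch size $m=\ell H/128$. Apply Lemma 4 with one layer and $c_1=(\ell H/16)p_I$. Here $h=\ell H/16$ and $g=4m$. Let $Y$ be the resulting set, and fix a chain avoiding $Y$.

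At least $2N$ subintervals have $\Delta(I')\le1$. On at least $N$ of these the chain is constant, with a value $X$ that may depend on the subinterval. Since $p_{I'}(X)\ge1$, inequality (1) and the triangle inequality give
$$\sqrt{p_I(X)}\le\sqrt{p_{I'}(X)}+1\le2\sqrt{p_{I'}(X)}.$$
Let $X^*$ minimize $p_I(X)$ among the sets of the chain. Then
$$\ell\kappa\ge\ell N\cdot\frac H{4N}\cdot\frac{p_I(X^*)}4=c_1(X^*).$$
Since $X_0\subseteq X^*$,
$$\sigma(X_0)-\ell\kappa\le\sigma(X^*)-c_1(X^*)\le d-f(Y).$$
Thus (10) holds, and every batch spans at most $P$ regular blocks.

*Step 3: Throughput.* By (12), the number of sums assigned during the first $r$ rounds, including padding, is at least
$$\sum_{j=1}^J\frac{a_jr}{H_jP}\,m_j\ge\frac{\ell Jr}{256P}\ge\frac{wr}{512P}.$$
All $n$ sums have therefore been assigned after $O(Pn/w+H_J)$ rounds.

At most $\sum_jm_j\le wH_J$ sums are then unfinished. Compute these from their original inputs by the algorithm of Theorem 2, in $O(H_J\log^2N)$ more rounds. Since $H_J=2^{O(N\log^2N)}$, Lemma 2 gives the result. ■

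### C. The Value of Timely Notifications

With addressed transmissions, backpressure [14], [15] removes the logarithm. We index the queues by the set of agents holding parts of a sum, like the footprint sets of [6].

*Theorem 4:* Under Assumptions 2–4, if $\eta\ge1/\log N$, then $\mathrm{Sum}(K,b)$ can be solved deterministically in
$$O\big(KbT/(\eta B)\big)+(T\theta+\bar\tau)\,2^{O(N)}\ \text{steps}.$$

*Proof:* The *state* of a sum is the set $X\subseteq X_{\rm all}=\mathcal V\setminus\{1\}$ of nonroot agents that still hold a part of it. If $i\in X$ hands its part to $j$, the state becomes $X'=(X\cup\{j\})\setminus\{i,1\}$.

Let $Q_X$ count the sums in state $X$, except that we fix $Q_\emptyset=0$ and $Q_{X_{\rm all}}=Q^*:=4N^2w'$. Fresh sums are admitted from the state $X_{\rm all}$, with zero padding when the real ones run out.

In each round, agent $i\ne1$ selects a state $X\ni i$ and an out-neighbor $j$ that maximize $Q_X-Q_{X'}$, with a fixed rule for ties. Call the maximum $u_i$. If $u_i\ge Nw'$, it hands to $j$ its parts of the $i$th group of $w'$ sums in state $X$. This is an addressed transmission. Different agents move different sums, and everyone can update the queues once the digraph is known.

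A queue that receives sums has length at most $Q^*-Nw'$ and gains at most $Nw'$. By induction, all queue lengths stay at most $Q^*$.

Delete the nonroot agents of the round's in-tree one at a time, children before parents. This leads from $X_{\rm all}$ to $\emptyset$ using one available move of each agent. The queue differences telescope, so $\sum_iu_i\ge Q^*$. The executed moves therefore have total difference at least $Q^*-N^2w'$.

Let $E=\frac12\sum Q_X^2$, summed over $X\ne\emptyset,X_{\rm all}$. If $a$ sums are admitted in a round, then
$$E^+-E\le aQ^*-w'(Q^*-N^2w')+(Nw')^2=Q^*(a-w'/2).$$
Since $E$ starts at zero and stays nonnegative, at least $rw'/2$ sums are admitted in $r$ rounds. After $\lceil2n/w'\rceil$ rounds, the root thus has all but at most $2^NQ^*$ of the $n$ sums.

The root distributes these using spreading blocks with $\ell=w$, $H=3N$ and $m=wN$. They succeed by (7) and take at most $3n/w+3N$ rounds. The algorithm of Theorem 2 computes the remaining sums in $2^{O(N)}$ rounds. Finally, $w'\ge\eta w/2$ by Assumption 4, and Lemma 2 applies. ■

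### D. The Limit Imposed by Delays

Define
$$s=\max\Big\{1,\Big\lceil\frac{\min\{\nu,\theta\}}{\bar\tau+1}\Big\rceil\Big\},\qquad L=\Big\lfloor\log\frac{N-1}s\Big\rfloor.$$

*Theorem 5:* Suppose that $L\ge1$. Let agent 1 be the only generator, with range $[0,N2^b]$. Suppose that a possibly randomized algorithm solves $K$ periods within $t$ steps, with probability at least $3/4$, for all loads and all networks satisfying Assumptions 2 and 3. Then
$$t\ge\frac TB\cdot\frac{Kb/4-1}{\eta+1/L}-T\theta.\tag{13}$$
This holds even if agents always know their current out-degrees.

*Proof:* The idea is that the agents must spend separate transmissions on each of $L$ nested cuts.

*Step 1: The network.* Form $2^L$ *stations*, each a directed path of $s$ nonroot agents. The remaining agents, including the root, form one more path. Place the stations at the leaves of a complete binary tree. A *cluster* is the set of leaves below a tree node.

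Every $T$th slot is *active*, and the other slots have no links. In active slot $r$, order the two children of each tree node by an independent fair coin. This gives an order $\pi_r$ of the stations. Connect the root's path and the stations, in that order, into a directed ring. Give every link the delay $\bar\tau$. Assumptions 2 and 3 hold, and all out-degrees are known in advance.

Each cluster $X$ is contiguous on the ring. Only the last agent of its last station is heard outside $X$; call this station the *exit*. The exit is uniform on $X$. Unless $X$ is a leaf, it is also the exit of one of the two children of $X$.

Give one agent in each station $u$ an independent uniform load vector $W_u\in\{0,\dots,2^b-1\}^K$, and set all other loads to zero. Let
$$S=\sum_uW_u\bmod2^b,\qquad h=\mathsf H(S)=Kb.$$
Since $\epsilon<1/2$, a correct output of the root determines $S$. Let $n\le t/(T\theta)+1$ be the number of active slots that begin before step $t$. All sums over $r$ below run from $1$ to $n$.

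*Step 2: Blind packets.* Let $M_u(r)$ be the packets sent by the last agent of station $u$ in the first $\min\{\nu,\theta\}=(1-\eta)\theta$ steps of active slot $r$. Let $\Omega_r$ consist of the algorithm's random choices and $\pi_1,\dots,\pi_{r-1}$.

Information about $\pi_r$ needs $s(\bar\tau+1)$ steps to reach that agent along the station, and the notification needs $\nu$ steps. Hence all $M_u(r)$ are functions of $(W,\Omega_r)$, and $\pi_r$ is independent of that pair.

Let $E_X(r)$ be all $\theta B$ bits sent out of $X$ in active slot $r$. Define the *outside view*
$$O_X(r)=\big(\Omega_r,\ (W_u)_{u\notin X},\ E_X(1),\dots,E_X(r-1)\big).$$
It determines every packet sent by agents outside $X$ before active slot $r$. In particular, $O_X(n+1)$ determines the root's output.

The view $O_X(1)$ is independent of $S$. By Fano's inequality, $\mathsf I(S;O_X(n+1))\ge h-\varphi$, where $\varphi=1+h/4$. For an error-free algorithm we may take $\varphi=0$.

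The exit is uniform and independent of $(W,\Omega_r)$, and it sends only $\eta\theta B$ bits after its blind packets. The information gained in one slot is therefore at most
$$\frac1{|X|}\sum_{u\in X}\mathsf I\big(S;M_u(r)\mid O_X(r)\big)+\eta\theta B.$$
With $\beta=h-\varphi-n\eta\theta B$, the chain rule gives
$$\sum_r\sum_{u\in X}\mathsf I\big(S;M_u(r)\mid O_X(r)\big)\ge|X|\beta.\tag{14}$$

*Step 3: A better-informed observer.* Let $X$ have children $X'$ and $X''$. Define $\tilde O_X(r)$ like $O_X(r)$, but include the past outputs of both $X'$ and $X''$. Then $O_X(r)$ is a function of $\tilde O_X(r)$. In turn, $\tilde O_X(r)$ is a function of $O_{X'}(r)$, and also a function of $O_{X''}(r)$.

Fix $\Omega_r$ and the loads outside $X$. Each packet leaving $X'$ is a function of the loads in $X'$ and the earlier packets leaving $X'$ and $X''$. The corresponding statement holds for $X''$. The pairs of load vectors consistent with a given transcript therefore form a product set. This is the usual rectangle property of communication protocols.

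It follows that the loads in $X'$ and those in $X''$ are independent given $\tilde O_X(r)$. For $u\in X'$, the packets $M_u(r)$ are determined by $\tilde O_X(r)$ and the loads in $X'$, and similarly for $X''$. Thus (2) applies to the blind packets of the two exits. In slot $r$, this observer gains at least
$$\frac2{|X|}\sum_{u\in X}\mathsf I\big(S;M_u(r)\mid\tilde O_X(r)\big)$$
bits about $S$. Its total gain is at most $h$, so
$$\sum_r\sum_{u\in X}\mathsf I\big(S;M_u(r)\mid\tilde O_X(r)\big)\le|X|h/2.\tag{15}$$

*Step 4: Adding the levels.* Take $u\in X'$ and suppress $r$. The ordering of the three views gives
$$\begin{aligned}\mathsf H(M_u\mid O_X)-\mathsf H(M_u\mid O_{X'})&\ge\mathsf I(M_u;\tilde O_X\mid O_X)\\&\ge\mathsf I(S;M_u\mid O_X)-\mathsf I(S;M_u\mid\tilde O_X).\end{aligned}$$
The second inequality follows by expanding $\mathsf I(M_u;S,\tilde O_X\mid O_X)$ in both orders. The same bound holds for $X''$.

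Put $\Psi(X)=\sum_r\sum_{u\in X}\mathsf H(M_u(r)\mid O_X(r))$. By (14) and (15),
$$\Psi(X)\ge\Psi(X')+\Psi(X'')+|X|(\beta-h/2).$$
At a leaf, $\Psi\ge\beta$ by (14). At the top of the tree, counting bits gives $\Psi\le2^Ln(1-\eta)\theta B$. Summing over the $L$ levels yields
$$n(1-\eta)\theta B\ge\beta+L(\beta-h/2).\tag{16}$$

Substituting $\beta$ gives
$$n\theta B(1+\eta L)\ge h-\varphi+L(h/2-\varphi).$$
If $h<4$, then (13) is trivial. Otherwise $h\ge\varphi$, so $n\theta B(\eta+1/L)\ge h/4-1$. The bound on $n$ now gives (13). ■

*Remark 2:* Comparing increasingly informed observers is familiar from converses for broadcast channels with outdated state information [16]. Here the gain at each level comes from (15), which uses the fact that the two halves of a cluster hold independent parts of one sum.

*Proof of Theorem 1:* Lemma 1 and Theorem 3 achieve throughput $\Omega(B/(bT\log N))$. When $\eta\ge1/\log N$, Theorem 4 improves this to $\Omega(\eta B/(bT))$.

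For the converse, the hypotheses give $s\le\sqrt N+1$. Hence $L\ge\lfloor\log(\sqrt N-1)\rfloor\ge1$ and $\log N\le2L+4\le6L$. Letting $K\to\infty$ in (13) gives $R^*=O\big(\frac B{bT}(\eta+1/\log N)\big)$. ■

The same expression governs the convergence rate for one sufficiently smooth EDP with real-valued loads.

*Corollary 1:* Assume the network conditions of Theorem 1. Suppose that the agents know a constant $A$ and a compact price interval containing $\lambda^*$. On this interval, let each $x_i(\lambda)-D_i$ have $C^2$ norm at most $A$, and let $\sum_ix_i'(\lambda)\ge1/A$. Then, as $\epsilon\to0$, accuracy $\epsilon$ is reached in
$$O\!\left(\frac{T\log(1/\epsilon)}{B(\eta+1/\log N)}\right)\ \text{steps}.$$
This order is necessary already for one generator with cost $x^2/2$ and range $[0,N]$, and loads in $[0,1]$.

*Proof:* Apply Newton's method to $\sum_i(x_i(\lambda)-D_i)$, projecting onto the interval. Taylor's theorem gives a constant $A'$, depending on $A$ and $N$, with the following property. If the price error is at most $e\le1/A'$, and the mismatch and its derivative are known within $e^2$, then the next error is at most $A'e^2$.

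Summing one table of fixed size gives an initial error of at most $1/(2A')$. After $j$ iterations the error is at most $2^{-2^j}/A'$. Iteration $j$ needs two sums of numbers whose length is $2^{j+1}$ bits plus a constant independent of $j$.

The lengths total $O(\log(1/\epsilon))$ as $\epsilon\to0$. The additive terms of Theorems 3 and 4 do not depend on $b$ and are paid only $O(\log\log(1/\epsilon))$ times. This proves the upper bound.

For necessity, apply Theorem 5 with $K=1$ and $b=\lfloor\log(1/\epsilon)\rfloor-2$, and scale the loads by $2^{-b}$. ■

## V. CASE STUDIES

The following cases are evaluations of the theorems, not simulations. The first two assume $N\ge16$ and Assumption 4.

### A. Switching at Every Step

Take $\theta=1$, as in [1], and $\nu=\infty$. For every delay bound, Theorem 1 gives
$$R^*=\Theta\big(B/(bT\log N)\big).$$
By Theorem 5, knowledge of the out-degrees does not improve this order. In comparison, collecting the individual loads at one agent has throughput at most $B/((N-1)bT)$ on a ring that is active every $T$th step. Distributed computation thus keeps a worst-case advantage of order $N/\log N$ over collecting the data.

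### B. Links with Acknowledgments

Suppose that a notification takes one link round trip, so that $\nu=2(\bar\tau+1)$. Theorem 1 then applies for every ratio of delay to slot length:
$$R^*=\Theta\!\left(\frac B{bT}\left[\max\Big\{0,1-\frac{2(\bar\tau+1)}\theta\Big\}+\frac1{\log N}\right]\right).$$
If a topology lasts at least two round trips, the throughput is $\Theta(B/(bT))$, independently of $N$. If it lasts at most one round trip, a factor of order $\log N$ is lost. Longer delays cause no further loss in the order of the throughput.

### C. A System with 118 Buses

Take $N=118$, $\theta=T=1$ and $\nu=\infty$, so that $L=6$. For an error-free algorithm, (16) gives $t\ge4Kb/B$. On a fixed ring, one pass to add the loads and another to distribute the total take about $2K(b+7)/B$ steps for large $K$. Switching therefore has a provable cost at this size once $b>7$. The constants in Theorems 2–4 have not been optimized, and no practical speedup is claimed for such a system.

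## VI. CONCLUSIONS

Under the conditions of Theorem 1, this paper determined the order of the optimal throughput of economic dispatch over adversarially switching directed networks with delays. Delays reduce that throughput only by hiding the current receivers from the senders, and the loss is at most logarithmic in the network size. The same expression gives the optimal order of the convergence exponent for the smooth problems of Corollary 1.

Three questions remain open. The first is the optimal throughput when a topology carries far fewer than $N^3$ bits. The second is whether the throughput of Theorem 3 is possible with polynomial start-up time. The third is the complete law when both the slot length and the notification delay exceed $\sqrt N(\bar\tau+1)$.
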